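# The Oracle Complexity of Probability Maximization for Logconcave Distributions with an Independent Normal Component

Claude

*Autonomous unpublished manuscript*

**Abstract** We maximize an $n$-variate distribution function $F$ under linear constraints. The random vector is standardized, and is the sum of an arbitrary logconcave vector and independent normal noise of standard deviation $\sigma$ in each coordinate. Every nondegenerate normal vector has this form after standardization. We prove that, up to a small additive term, the Hessian of $-\log F$ changes by at most a factor of two on maximum-norm balls of radius $\sigma/\mathrm{polylog}$. Given a feasible point of probability at least $p_0$, a damped Newton scheme therefore reaches relative accuracy $\varepsilon$ in $\tilde O(1/\sigma)$ steps, where $\tilde O$ hides only powers of $\log(n/(\sigma p_0\varepsilon))$. A randomized version needs no Hessians and uses $\tilde O(\sigma^{-4})$ values and gradients. For normal distributions, $\tilde O(p_0^{-3}\sigma^{-1})$ values and gradients suffice. Conversely, deterministic methods that see the distribution only through values, gradients and Hessians of inverse-polynomial accuracy need $\tilde\Omega(\min\{n,1/\sigma\})$ evaluations.

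**Keywords** Stochastic programming, probability maximization, logconcavity, oracle complexity, Hessian stability

## 1 Introduction

The subject of this paper is the problem

$$\max\ \mathrm P(Tx\ge\zeta)\quad\text{subject to}\quad Ax\le b, \tag{1}$$

where $\zeta\in\mathbb R^n$ has a logconcave distribution with distribution function $F$. By Prékopa's theorem [20], $\varphi=-\log F$ is convex. Each component of a gradient of $F$ is a high-dimensional integral, so the number of gradients is the natural measure of effort.

Inner approximation methods for probabilistic problems go back to Prékopa [21]. Fábián et al. [10] applied the idea to the epigraph of $\varphi$. The robustness of their scheme was explained in [9] under the hypothesis of a globally well-conditioned objective, and Fábián [8] proved convergence for the normal distribution. Csizmás, Drenyovszki, Szántai and Fábián [6] showed that one random coordinate step per test point gives almost sure convergence. They add a quadratic term to obtain strong convexity. They also observe that their global Lipschitz constants are conservative, and suggest constants that depend on the region.

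These works raise two questions: how well conditioned is $\varphi$ itself, and how many gradients does (1) require? General convex optimization offers $\tilde O(n)$ gradients through cutting planes [18, 23], or a number polynomial in $1/\varepsilon$ through gradient methods. Smoothness alone cannot remove both dependences. For convex functions on a cube that are smooth in the maximum norm, Guzmán and Nemirovski [12] prove a lower bound of $\tilde\Omega(\min\{n,1/\varepsilon\})$.

We show that logconcave distribution functions are much easier. Suppose that $\zeta$ is standardized and contains independent normal noise of size $\sigma$ in each coordinate. For a normal vector, $\sigma^2$ can be taken as the smallest eigenvalue of the correlation matrix. Suppose also that a feasible point of probability at least $p_0$ is known. Then the following numbers of evaluations give relative accuracy $\varepsilon$.

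| Distribution | Information used | Evaluations |
|---|---|---|
| logconcave plus noise | values, gradients, Hessians | $\tilde O(\sigma^{-1})$ |
| logconcave plus noise | values, gradients (randomized method) | $\tilde O(\sigma^{-4})$ |
| nondegenerate normal | values, gradients | $\tilde O(p_0^{-3}\sigma^{-1})$ |

The dimension and the accuracy enter only through logarithms, and the constraints do not enter at all. For $p_0=1/2$ and $n\ge1/\sigma$, the first and third bounds are optimal up to logarithms among deterministic black-box methods with inverse-polynomially accurate evaluations.

The main step is a stability theorem for the Hessian of $\varphi$. The partial derivatives of $F$ are themselves logconcave. We deduce that the Hessian cannot grow quickly when coordinates are lowered. Markov's polynomial inequality turns this one-sided bound into a two-sided bound on a whole cube. We then show that, after scaling by the gradient, the Hessian has only $\tilde O(\sigma^{-2})$ small eigenvalues. For a normal distribution at a fixed probability level, it has none.

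Several ingredients are known.

- Hessian stability implies linear convergence of Newton-type methods. See Bach [3], Cohen et al. [5], Allen-Zhu et al. [1], and Karimireddy, Stich and Jaggi [15]. Our step is a variant of the contracting step of Doikov and Nesterov [7].
- Absolute polylogarithmic bounds on derivatives of smoothed orthant indicators appear in [2, 11]. The bounds needed here are relative to the Hessian itself.
- Shenfeld and van Handel [22] extract spectral information about a polytope from inequalities for its facets.
- Our curvature bound for the normal distribution is related to local $L_p$-Brunn–Minkowski inequalities. The results in [14, 19] concern origin-symmetric sets, which excludes orthants.

Section 2 describes the solution scheme under a stability assumption. Section 3 proves this assumption for distribution functions and derives the upper bounds. Section 4 contains the lower bound.

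## 2 Problem, Model and Solution Scheme for a Stable Hessian

Let $\varphi:\mathbb R^n\to\mathbb R$ be convex and twice continuously differentiable. Let $Q\subset[-W,W]^n$ be compact and convex, with $W\ge2$. We consider

$$\min\ \varphi(z)\quad\text{subject to}\quad z\in Q, \tag{2}$$

with an optimal solution $z^\star$, a starting point $z_0\in Q$ and a tolerance $\varepsilon\in(0,1]$. We write

$$g=-\nabla\varphi,\qquad H=\nabla^2\varphi,\qquad H_\delta=H+\delta I,\qquad \delta=\frac{\varepsilon}{16nW^2},$$

and $\mathcal L=\{z\in Q:\varphi(z)\le\varphi(z_0)+1/2\}$. The term $\delta I$ enters the models only; the objective is not regularized.

**Assumption 2.1** *There is an $r\in(0,1]$ such that*

$$\tfrac12H_\delta(z)\preceq H_\delta(z')\preceq2H_\delta(z) \tag{3}$$

*whenever $z\in\mathcal L$ and $\|z'-z\|_\infty\le r$.*

### 2.1 Solution Scheme

Fix a damping factor $0<\theta\le r/(2W)$. Given an estimate $\hat g_k$ of $g(z_k)$ and a positive definite matrix $B_k$, we compute

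$$y_k=\arg\min_{y\in Q-z_k}\left\{-\hat g_k^Ty+\theta\,y^TB_ky\right\},\qquad z_{k+1}=z_k+\theta y_k. \tag{4}$$

For polyhedral $Q$, this is a convex quadratic program.

### 2.2 Convergence

Put $s_k=z^\star-z_k$ and $\Delta_k=\varphi(z_k)-\varphi(z^\star)$.

**Theorem 2.2** *Let assumption 2.1 hold. Suppose that, whenever $z_k\in\mathcal L$, we have $\|\hat g_k-g(z_k)\|_1\le\varepsilon/(8W)$, $B_k\succeq H_\delta(z_k)$ and*

$$-g(z_k)^Ts_k+\theta\,s_k^TB_ks_k\le-\Delta_k+\varepsilon/4. \tag{5}$$

*Then all iterates lie in $\mathcal L$, and $\Delta_k\le\varepsilon/2+(1-\theta)^k\Delta_0$.*

*Proof.* Let $z_k\in\mathcal L$. As $\|\theta y_k\|_\infty\le r$, the Hessian along the step is at most $2B_k$. Hence

$$\Delta_{k+1}-\Delta_k\le\theta\left[-g(z_k)^Ty_k+\theta\,y_k^TB_ky_k\right].$$

The vector $s_k$ is feasible in (4), and $\|y_k-s_k\|_\infty\le2W$. So the bracket exceeds the left side of (5) by at most $\varepsilon/4$. It follows that

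$$\Delta_{k+1}-\varepsilon/2\le(1-\theta)(\Delta_k-\varepsilon/2),$$

and induction proves both claims. □

**Observation 2.3** *Under assumption 2.1, let $z_k\in\mathcal L$ and $B_k\preceq\kappa H_\delta(z_k)$ with $\kappa\ge1$. Then (5) holds for $\theta=r/(8W\kappa)$.*

*Proof.* Put $t=r/(2W)$. Convexity and (3) give

$$-t\Delta_k\ \ge\ \varphi(z_k+ts_k)-\varphi(z_k)\ \ge\ -t\,g(z_k)^Ts_k+\frac{t^2}{4}s_k^TH_\delta(z_k)s_k-\frac{t^2}{2}\delta\|s_k\|_2^2.$$

Divide by $t$ and use $\delta\|s_k\|_2^2\le\varepsilon/4$. □

## 3 Applying the Scheme to Probability Maximization

**Assumption 3.1** *We have $n\ge2$ and $\zeta=\xi+\sigma\gamma$ with $0<\sigma\le1$. Here $\xi$ has a logconcave, possibly degenerate distribution, and $\gamma$ is a standard normal vector independent of $\xi$. Moreover, $|\mathrm E\zeta_i|\le1$ and $\operatorname{Var}\zeta_i\le1$ for every $i$.*

The moment conditions fix the units in which $\sigma$ is measured. By the *normal case* we mean that, in addition, $\zeta$ is normal with unit variances. A standardized normal vector with nonsingular correlation matrix $R$ qualifies with $\sigma^2=\lambda_{\min}(R)$.

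A *first-order $\eta$-oracle* returns $F(z)$ and its first partial derivatives at any requested $z\in\mathbb R^n$, each with absolute error at most $\eta$. A *second-order $\eta$-oracle* also returns the second partial derivatives, with the same accuracy. We count oracle calls. Linear algebra and the quadratic programs (4) are carried out exactly.

**Theorem 3.2** *Let assumption 3.1 hold, and let the feasible set of (1) be bounded. Suppose that $\sigma$, $\varepsilon\in(0,1]$, $p_0>0$ and a feasible $x_0$ with $F(Tx_0)\ge p_0$ are given. Put $\eta=(\sigma p_0\varepsilon/n)^C$ with a sufficiently large absolute constant $C$. A feasible point whose probability is at least $1-\varepsilon$ times the optimum can be found*

*(a) deterministically, with $\tilde O(\sigma^{-1})$ calls to a second-order $\eta$-oracle;*

*(b) with probability at least $1-\varepsilon$, with $\tilde O(\sigma^{-4})$ calls to a first-order $\eta$-oracle;*

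*(c) in the normal case, deterministically, with $\tilde O(p_0^{-3}\sigma^{-1})$ calls to a first-order $\eta$-oracle.*

*Here $\tilde O$ hides an absolute constant and a fixed power of $\log(n/(\sigma p_0\varepsilon))$.*

We first bring (1) to the form (2). Let $\varphi=-\log F$ and

$$W=2+\log\frac{16n}{p_0\varepsilon},\qquad Q=\{z\in[-W,W]^n:\ z\le Tx,\ Ax\le b\text{ for some }x\}.$$

A centered logconcave variable $X$ of variance at most one satisfies $\mathrm P(|X|>t)\le e^{1-t}$, see [16]. Hence

$$\mathrm P(|\zeta_i|\ge W)\le\frac{p_0\varepsilon}{16n}. \tag{6}$$

Let $x$ be feasible with $F(Tx)\ge p_0$. By (6), the componentwise minimum $z=\min\{Tx,W\mathbf 1\}$ lies in $Q$, and $F(z)\ge(1-\varepsilon/16)F(Tx)$. We obtain $z_0$ from $x_0$ in this way. Then $F\ge p_0/2$ on $\mathcal L$, and it suffices to reach $\Delta_k\le3\varepsilon/4$. Under the conditions of theorem 2.2, this takes at most

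$$\left\lceil\theta^{-1}\log\frac{8}{p_0\varepsilon}\right\rceil \tag{7}$$

iterations. The proof of theorem 3.2 is completed in section 3.4.

### 3.1 Justification of the Stability Assumption

Assumption 3.1 is in force for the rest of section 3. Subscripts on $F$ denote derivatives: $F_i=\partial F/\partial z_i$, $F_v=v^T\nabla F$, and so on. Let $\Phi$ and $h$ be the standard normal distribution and density functions. We have

$$F(z)=\mathrm E\prod_{j=1}^n\Phi\left(\frac{z_j-\xi_j}{\sigma}\right). \tag{8}$$

In particular, each partial derivative of $F$ of order at most three is $O(\sigma^{-3})$.

We use Prékopa's theorem that integrating a logconcave function over some of its variables preserves logconcavity [20]. The density of $\zeta$ is positive and logconcave. Both $F$ and $F_i$ are integrals of translates of this density over a fixed orthant, of dimension $n$ and $n-1$ respectively. So they are positive and logconcave.

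More is true in the normal case. With $m=\mathrm E\zeta$, conditioning on $\zeta_i$ gives

$$F_i(z)=h(z_i-m_i)\ \mathrm P\left(\zeta_j-R_{ij}\zeta_i\le z_j-R_{ij}z_i\ \text{ for all }j\ne i\right), \tag{9}$$

and the second factor is logconcave in $z$. Thus

$$F_{ivv}\le\frac{F_{iv}^2}{F_i}-\chi F_iv_i^2, \tag{10}$$

where $\chi=1$ in the normal case and $\chi=0$ in general.

We will use the notation

$$D=\operatorname{diag}(g),\qquad S=\|g\|_1,\qquad w_i=FF_i=F^2g_i,\qquad N=\nabla F\,\nabla F^T-F\nabla^2F=F^2H.$$

The matrix $N$ is positive semidefinite.

**Lemma 3.3** *For fixed $v\in\mathbb R^n$, the function $q=v^TNv$ satisfies*

$$\frac{\partial q}{\partial z_i}\ \ge\ \chi w_iv_i^2-\frac{(Nv)_i^2}{w_i}\qquad(i=1,\dots,n). \tag{11}$$

*Proof.* Differentiating $q=F_v^2-FF_{vv}$ gives $2F_vF_{iv}-F_iF_{vv}-FF_{ivv}$. By $F_{vv}\le F_v^2/F$ and (10), this is at least

$$\chi FF_iv_i^2-\frac{(F_iF_v-FF_{iv})^2}{FF_i}.\qquad\square$$

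The noise enters through the next lemma, which is proved in appendix A. Put

$$\rho=\frac{\sigma}{2\sqrt{2\log(2n)}}.$$

**Lemma 3.4**

*(i) $F$ extends to an entire function. If $\|\operatorname{Im}z\|_\infty\le\rho$ and $v$ is real with $\|v\|_\infty\le1$, then $|F|\le2$, $|F_v|\le2/\rho$ and $|F_{vv}|\le4/\rho^2$.*

*(ii) Let $f$ be an entire function of one variable with $|f(t)|\le M$ for $|t|\le\rho$. For every integer $d\ge1$ and every $0<\ell\le\rho/2$,*

$$|f'(0)|\le\frac{2d^2}{\ell}\left(\max_{[-\ell,0]}|f|+M2^{-d}\right).$$

*(iii) At every real point,*

$$\|\nabla\log F\|_1\le\frac8\rho\log_2^2\frac4F,\qquad\|\nabla\log F_i\|_1\le\frac8\rho\log_2^2\frac4{\rho F_i}.$$

We can now prove the central structural result.

**Theorem 3.5** *Let assumption 3.1 hold, and let $p,\delta\in(0,1]$. Let $d$ be the smallest integer $d\ge6$ with $128\,nd^22^{-d}\le\delta p^2\rho^2$, so that $d=O(\log(n/(\sigma p\delta)))$. Put*

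$$K=\frac{8d^2}{\rho},\qquad r=\frac{\rho}{100d^4}.$$

*If $F(z)\ge p$, then*

*(i) $S(z)\le K$ and $H(z)\preceq KD(z)+\delta I$;*

*(ii) inequality (3) holds for every $z'$ with $\|z'-z\|_\infty\le r$.*

*Proof.* Put $\omega=16\cdot2^{-d}/\rho$, and fix the constant $\beta=\delta F(z)^2$. The choice of $d$ gives $nK\omega\le\beta$. Steps 1–3 hold at every point of $\mathbb R^n$.

*Step 1: row sums.* We have $N_{ij}=w_i(\partial_j\log F-\partial_j\log F_i)$. By lemma 3.4(iii),

$$\sum_j|N_{ij}|\le\frac8\rho\,w_il_i^2,\qquad\text{where}\quad l_i=\log_2\frac{16}{\rho w_i}.$$

Let $\mathcal J=\{i:l_i\le d\}$. For $i\in\mathcal J$, the row sum is at most $Kw_i$. The functions $l^22^{-l}$ and $l^42^{-l}$ decrease for $l\ge6$. Hence

$$\sum_j|N_{ij}|\le K\omega,\qquad\frac1{w_i}\Big(\sum_j|N_{ij}|\Big)^2\le K^2\omega\qquad(i\notin\mathcal J). \tag{12}$$

A symmetric matrix is bounded above by the diagonal matrix of its absolute row sums. So $N\preceq K\operatorname{diag}(w)+K\omega I$. Also $2^d\ge8/p$, so lemma 3.4(iii) gives $S\le K$ wherever $F\ge p/2$. Evaluating these two bounds at $z$ proves (i).

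*Step 2: a one-sided bound.* Fix $v$ with $\|v\|_2=1$, and let $q=v^TNv$. Define $x_i=(Nv)_i/w_i$ for $i\in\mathcal J$, and $x_i=0$ otherwise. Put $U=\sum_{i\in\mathcal J}(Nv)_i^2/w_i$. The Cauchy–Schwarz inequality for $N$ and the row sum bounds give

$$U^2=(x^TNv)^2\le(x^TNx)\,q\le KUq.$$

Thus $U\le Kq$. Adding the terms in (12), we get $\sum_i(Nv)_i^2/w_i\le K(q+\beta)$. Lemma 3.3 now yields

$$\partial_aq\ge-K(q+\beta)\qquad\text{for every direction }a\in[0,1]^n. \tag{13}$$

*Step 3: a two-sided bound.* Fix a point $y$, and let $f(t)=q(y+t\mathbf 1)$. Integrating (13) with $a=\mathbf 1$ gives

$$0\le f(t)\le e\,(q(y)+\beta)-\beta\qquad(-1/K\le t\le0).$$

By lemma 3.4(i), $f$ is entire and $|f(t)|\le12/\rho^2$ for complex $|t|\le\rho$. Moreover, $12\rho^{-2}2^{-d}\le\beta$. Lemma 3.4(ii) with $\ell=1/K$ therefore shows that

$$|\partial_{\mathbf 1}q|\le2e\,d^2K(q+\beta).$$

Any $u$ with $\|u\|_\infty\le1$ can be written as $u=\mathbf 1-2a$ with $a\in[0,1]^n$. Using (13) again,

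$$\partial_uq\le(2e\,d^2+2)K(q+\beta)\le6d^2K(q+\beta).$$

The same holds for $-u$. So $\log(q+\beta)$ is Lipschitz in the maximum norm, with constant $48d^4/\rho$.

*Step 4: return to $H$.* Let $\|z'-z\|_\infty\le r$. By step 3, the quantity

$$\frac{F(z')^2}{F(z)^2}\,v^TH(z')v+\delta$$

is within a factor $e^{0.48}$ of $v^TH_\delta(z)v$. Since $S\le K$ wherever $F\ge p/2$, and $Kr\le0.1$, we have $|\log F(z')-\log F(z)|\le0.1$. So the displayed quantity is also within a factor $e^{0.2}$ of $v^TH_\delta(z')v$. As $e^{0.68}<2$, (ii) follows. □

**Remark 3.6** On the cube of radius $r$ around $z$, the $i$th axis-directional derivative of $\varphi$ has Lipschitz constant $2Kg_i(z)+4\delta$ along that axis. These are regional constants of the kind suggested in [6], and they shrink with the first derivatives.

### 3.2 Flat Directions

The upper bound in theorem 3.5(i) has no matching lower bound in general. For example, if $\xi_1=-\xi_2$ is uniform and $\sigma$ is small, then $F$ is nearly constant along $(1,-1)$ in a large region. We show that there are only few such directions.

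**Theorem 3.7** *Let assumption 3.1 hold. Let $W>0$ and $z\le W\mathbf 1$, and suppose that $\mathrm P(\zeta_i\le-W)\le F(z)/2$ for all $i$. Let $E$ be the span of the eigenvectors of $D^{-1}H$ at $z$ with eigenvalues at most $1/(4W)$. Then*

$$\|v\|_\infty^2\le256\,W^2S\;v^TDv\quad(v\in E),\qquad\dim E\le256\,W^2S^2. \tag{14}$$

*Proof.* We first show that every $v\in\mathbb R^n$ satisfies

$$\|v\|_\infty\le2W\max\left\{\|D^{-1}Hv\|_\infty,\ 8\|Dv\|_1\right\}. \tag{15}$$

Suppose not. After scaling and a change of sign, some component of $v$ equals $-2W$, while $\|D^{-1}Hv\|_\infty<1$ and $\|Dv\|_1<1/8$. The first property gives $F(z+v)\le F(z)/2$. The other two give

$$\partial_v\log F_i(z)=g^Tv-\frac{(Hv)_i}{g_i}\le\frac98.$$

By logconcavity, $F_i(z+tv)\le e^{9/8}F_i(z)$ for $0\le t\le1$. Therefore

$$F(z)-F(z+v)\le e^{9/8}F(z)\|Dv\|_1<F(z)/2,$$

a contradiction. This proves (15).

Let $M=\max\{\|v\|_\infty:v\in E,\ v^TDv\le1\}$. The operator $D^{-1}H$ maps $E$ into itself. In the inner product defined by $D$, it is self-adjoint and has norm at most $1/(4W)$ on $E$. Moreover, $\|Dv\|_1^2\le S\,v^TDv$. So (15) gives $M\le\max\{M/2,\,16W\sqrt S\}$, which is the first claim.

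Let $v^1,v^2,\dots$ be a $D$-orthonormal basis of $E$. The functional $v\mapsto v_i$ has norm at most $M$ on $E$, so $\sum_j(v_i^j)^2\le M^2$. Hence

$$\dim E=\sum_ig_i\sum_j(v_i^j)^2\le SM^2.\qquad\square$$

### 3.3 The Normal Distribution

In the normal case, the term $w_iv_i^2$ in (11) excludes flat directions.

**Theorem 3.8** *In the normal case, let $W\ge2$, $z\le W\mathbf 1$ and $F(z)\ge p>0$. Suppose that $\mathrm P(\zeta_i\le-W)\le p/4$ for all $i$. Then, for every nonsingular correlation matrix,*

$$H(z)\succeq10^{-5}p^3W^{-5}\,D(z).$$

*Proof.* As $R_{ij}\le1$, the second factor in (9) is nondecreasing along $\mathbf 1$. Hence

$$\partial_{\mathbf 1}\log F_i(y)\ge-(y_i-m_i)\qquad(y\in\mathbb R^n). \tag{16}$$

Put $\Sigma=\sum_iF_i$. As in Nazarov's argument [17], for $y\le W\mathbf 1$ we obtain

$$1\ge\int_0^\infty\Sigma(y+t\mathbf 1)\,dt\ge\Sigma(y)\int_0^\infty e^{-(W+1)t-t^2/2}\,dt\ge\frac{\Sigma(y)}{W+2}.$$

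Thus $\Sigma(y)\le2W$.

We follow the path $z-t\mathbf 1$ for $0\le t\le p/(4W)$, and denote derivatives in $t$ by dots. On this path, $F\ge p/2$ and $S\le4W/p$. By (16), $\dot w_i\le2Ww_i$. By logconcavity of $F$,

$$\sum_i\dot w_i=-\Sigma^2-FF_{\mathbf 1\mathbf 1}\ge-2\Sigma^2.$$

So the negative parts of the $\dot w_i$ satisfy

$$\sum_i(\dot w_i)_-\le F^2(2WS+2S^2)\le40F^2W^2p^{-2}. \tag{17}$$

Let $\mu(t)\ge0$ be the smallest eigenvalue of $D^{-1}H$ along the path. It is continuous, and it is the minimum of the quotient $v^TNv/\sum_iw_iv_i^2$. Put $\mu_0=10^{-5}p^3W^{-5}$.

Consider a time with $\mu\le\mu_0$, and choose a minimizer $v$ with $v^TDv=1$. Then $(Nv)_i=\mu w_iv_i$ and $\sum_iw_iv_i^2=F^2$. Theorem 3.7 gives $\|v\|_\infty^2\le1024W^3/p$. Keep $v$ fixed and differentiate the quotient. By lemma 3.3, the derivative of the numerator is at most $(\mu^2-1)F^2$. Using (17), the upper right derivative of $\mu$ is therefore at most

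$$\mu^2-1+\mu\|v\|_\infty^2F^{-2}\sum_i(\dot w_i)_-\ \le\ \mu^2-1+40960\,\mu W^5p^{-3}\ \le\ -\tfrac12.$$

If $\mu(0)<\mu_0$, it follows that $\mu(t)\le\mu(0)-t/2$ on the whole path. This is negative at $t=p/(4W)$, which contradicts the convexity of $\varphi$. □

**Corollary 3.9** *In the normal case, let $W\ge2$ satisfy (6), and put $\mu=10^{-5}(p_0/4)^3W^{-5}$. If $z$ and $z+s$ lie in $[-W,W]^n$ and both have probability at least $p_0/2$, then*

$$\varphi(z+s)\ge\varphi(z)-g(z)^Ts+\frac\mu3\,s^TD(z)s. \tag{18}$$

*Proof.* For $0<\nu\le\mu$, join the two points by the curve

$$z_i(t)=z_i-\frac1\nu\log\left(1-t+te^{-\nu s_i}\right)\qquad(0\le t\le1).$$

It stays in the box and satisfies $\ddot z_i=\nu\dot z_i^2$. The second derivative of $\varphi$ along it is $\dot z^T(H-\nu D)\dot z$.

If $F\ge p_0/4$ on the curve, then theorem 3.8 shows that $\varphi$ is convex along it, and consequently $F\ge p_0/2$ on it. So the minimum of $F$ on the curve never lies in $[p_0/4,p_0/2)$. This minimum is continuous in $\nu$. As $\nu\to0$, it tends to the minimum on the line segment, which is at least $p_0/2$. Hence $\varphi$ is convex along the curve for $\nu=\mu$ as well.

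The tangent inequality at $t=0$ reads

$$\varphi(z+s)\ge\varphi(z)+\frac1\mu\sum_ig_i(z)\left(e^{-\mu s_i}-1\right).$$

Finally, $|\mu s_i|\le1$, and $e^{-x}\ge1-x+x^2/3$ for $|x|\le1$. □

### 3.4 Counting the Oracle Calls

*Proof of theorem 3.2.* Apply theorem 3.5 with $p=p_0/2$ and $\delta=\varepsilon/(16nW^2)$. Assumption 2.1 holds, and both $K$ and $1/r$ are $\tilde O(1/\sigma)$.

Within distance $r$ of $\mathcal L$ we have $F\ge p_0/4$. By (8), the partial derivatives of $\varphi$ up to order three are polynomially bounded there in $n/(\sigma p_0\varepsilon)$. So, for $C$ large enough, the oracles supply the following on $\mathcal L$ to any prescribed inverse-polynomial accuracy:

- $g$, from one first-order call;
- the product of $H$ with a unit vector, from a difference quotient of two first-order calls;
- $H$, from one second-order call.

We take $\|\hat g-g\|_1\le\min\{\varepsilon/(8W),\delta/K\}$, and put $G=K\operatorname{diag}(\hat g)+3\delta I$. By theorem 3.5(i),

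$$H_\delta\preceq G\preceq KD+4\delta I. \tag{19}$$

(a) Take a symmetric estimate $\hat H$ within $\delta/2$ of $H(z_k)$ in operator norm, and let $B_k=\hat H+\frac32\delta I$. Then $H_\delta\preceq B_k\preceq2H_\delta$. Observation 2.3 allows $\theta=r/(16W)$, and (7) is $\tilde O(1/\sigma)$.

(b) At a point of $\mathcal L$, consider $M=G^{-1/2}H_\delta G^{-1/2}$. Its eigenvalues lie in $[\delta/(K^2+4),\,1]$. Put $\nu=1/(4WK)$, and let $E$ be the subspace of theorem 3.7, which applies by (6). On the $D$-orthogonal complement of $E$, (19) gives $v^TH_\delta v\ge\nu\,v^TGv$. By the min-max principle, $M$ has at most $256W^2K^2$ eigenvalues below $\nu$.

Apply lemma B.1 to $M$, and let $B=G^{1/2}\hat MG^{1/2}$. With $\tilde O(\sigma^{-3})$ first-order calls, we obtain

$$H_\delta\preceq B\preceq116\,WK\,H_\delta.$$

While the iterates stay within distance $r$ of the point where $B$ was built, we use $B_k=2B$. By (3), $H_\delta(z_k)\preceq B_k\preceq\kappa H_\delta(z_k)$ with $\kappa=464WK$. Observation 2.3 allows $\theta=r/(8W\kappa)$.

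Each step has length at most $r/(4\kappa)$ in the maximum norm, so one matrix serves for $\lfloor4\kappa\rfloor$ steps. By (7), there are $\tilde O(\sigma^{-2})$ steps and $\tilde O(\sigma^{-1})$ matrices. We divide the failure probability $\varepsilon$ equally among the matrices. The total is $\tilde O(\sigma^{-4})$ calls.

(c) Let $B_k=G$ and $\theta=\min\{r/(2W),\,\mu/(3K)\}$, with $\mu$ from corollary 3.9. By (18) and (19), the left side of (5) is at most

$$-\Delta_k+4\theta\delta\|s_k\|_2^2\le-\Delta_k+\varepsilon/4.$$

So theorem 2.2 applies, and (7) is $\tilde O(p_0^{-3}\sigma^{-1})$. □

## 4 A Lower Bound

The methods above learn about the distribution only through the oracle and the given parameters. We show that, for deterministic methods of this kind, the factor $1/\sigma$ is necessary.

**Theorem 4.1** *There is an absolute constant $C_1$ with the following property. Let $\sigma,\eta\in(0,1]$ and $\tau=C_1\sigma\sqrt{\log(n/(\sigma\eta))}$. Consider a deterministic method that accesses the distribution only through at most $J$ calls to a second-order $\eta$-oracle, where*

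$$J+1\le\min\left\{\frac n4,\ \frac1{8\tau}\right\}.$$

*Then there are an instance of the normal case with $p_0=1/2$, and admissible oracle answers, for which the method fails to return a feasible point with at least $0.9$ times the optimal probability.*

*Proof.* We use a resisting oracle in the manner of Nemirovski and Yudin [18]. Let $T=I$, let the feasible set be $\{x\in[1,3]^n:\sum_ix_i\le3n/2\}$, and let $x_0=\frac32\mathbf 1$. With independent standard normal variables $\gamma_0,\dots,\gamma_n$, put

$$\zeta_i=m_i+\sqrt{1-\sigma^2}\,\gamma_0+\sigma\gamma_i.$$

The means $m_i\in[-1,1]$ will be fixed during the run. Note that $\tau\le1/8$. If $z-m\ge a\mathbf 1$ with $a\ge1/8$, then for $C_1$ large enough,

$$F(z)\ge\Phi(a-\tau)-ne^{-\tau^2/(2\sigma^2)}\ge\Phi(a-1/8)-0.01. \tag{20}$$

In particular, $F(x_0)>1/2$.

Let $z^1,\dots,z^J$ be the query points. Let $z^{J+1}$ be the output, which we may assume feasible. At stage $l\le J+1$, choose an index $i_l$ that minimizes $z_i^l$ among the indices not chosen before, and set $m_{i_l}=1-l\tau$. Answer query $l$ with the value and derivatives of

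$$F^l(z)=\mathrm P(\zeta_{i_1}\le z_{i_1},\dots,\zeta_{i_l}\le z_{i_l}).$$

At the end, set all remaining means to $-1$.

We check that these answers are admissible. For $j\notin\{i_1,\dots,i_l\}$, we have $z_j^l\ge z_{i_l}^l$ and $m_j\le m_{i_l}-\tau$. If $\|z-z^l\|_\infty\le\tau/4$, the events $\zeta_{i_l}\le z_{i_l}$ and $\zeta_j>z_j$ together force $\sigma(\gamma_j-\gamma_{i_l})>\tau/2$. On this cube, therefore,

$$0\le F^l-F\le\beta:=ne^{-\tau^2/(16\sigma^2)}.$$

The partial derivatives of both functions up to order three are $O(\sigma^{-3})$. Difference quotients with mesh $t\le\tau/8$ bound the first and second partial derivatives of $F^l-F$ at $z^l$ by $O(\beta t^{-2}+t\sigma^{-3})$. Take $t$ to be a small constant times $\eta\sigma^3$. For $C_1$ large enough, all errors are at most $\eta$.

At the last stage, at least $3n/4$ indices are available, and $\sum_i(z_i^{J+1}-1)\le n/2$. So the chosen coordinate of the output is at most $5/3$, while its mean is at least $7/8$. Hence

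$$F(z^{J+1})\le\Phi(5/3-7/8)<0.8.$$

The point with value $3$ in the $J+1$ chosen coordinates and value $1$ elsewhere is feasible. By (20) with $a=2$, its probability exceeds $0.95$. Since $0.8<0.9\cdot0.95$, the method fails. □

The hard instances have unknown means. The theorem does not restrict methods that read the parameters of the distribution directly.

## 5 Conclusions

For standardized logconcave distributions with independent normal noise of fixed size, and a known starting point of inverse-polynomial probability, the number of gradients needed for (1) is polylogarithmic in the dimension and the accuracy. In the normal case, at a fixed probability level, a diagonal model proportional to the current gradient is enough. The whole optimization then uses $\tilde O(n/\sqrt{\lambda_{\min}(R)})$ axis-directional derivatives, and the objective needs no regularization.

The bounds concern the quadratic scheme (4), and not the cutting-plane scheme of [6]. Constants and logarithmic powers have not been optimized, and no claim is made about practical running times. For general logconcave distributions with first-order information, the best exponent of $1/\sigma$ remains open.

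## A Analytic Estimates for the Distribution Function

*Proof of lemma 3.4.*

(i) For real $x$ and $y$,

$$\Phi(x+\mathrm iy)=e^{y^2/2}\int_{-\infty}^xh(t)e^{-\mathrm ity}\,dt=1-e^{y^2/2}\int_x^\infty h(t)e^{-\mathrm ity}\,dt.$$

The modulus is at most $e^{y^2/2}$, so (8) defines an entire function.

Let $a=\sqrt{2\log(2n)}$ and $|y|\le1/a\le1$. For $x\le0$, the first expression has modulus at most $e^{1/2}/2<1$.

For $x>0$, write the second expression as $1-I_1-I_2$, where $I_1$ collects the values $t\le a$ and $I_2$ the values $t>a$. Let $u$ be the value of $I_1$ with the factor $e^{-\mathrm ity}$ omitted. Then $0\le u\le1$, $|I_1|\le u$ and $\operatorname{Re}I_1\ge u\cos1$. As $2\cos1>1$,

$$|1-I_1|^2\le1-2u\cos1+u^2\le1.$$

Moreover, $|I_2|\le e^{1/2}(1-\Phi(a))\le e^{-a^2/2}=1/(2n)$.

It follows from (8) that $|F|\le(1+1/(2n))^n<2$ when $\|\operatorname{Im}z\|_\infty\le\sigma/a=2\rho$. Cauchy's estimates on discs of radius $\rho$ give the bounds on $F_v$ and $F_{vv}$.

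(ii) Let $P$ be the Taylor polynomial of $f$ at $0$ of degree $d$. By Cauchy's estimates, $|f-P|\le M2^{-d}$ for $|t|\le\rho/2$. Markov's inequality [4] states that a polynomial of degree at most $d$ satisfies $\max|P'|\le(2d^2/\ell)\max|P|$ on an interval of length $\ell$. Apply it on $[-\ell,0]$, and note that $f'(0)=P'(0)$.

(iii) Let $(\Psi,M)$ be either $(F,2)$ or $(F_i,2/\rho)$. Let $u$ be the sign vector of $\nabla\Psi(z)$, and put $f(t)=\Psi(z+tu)$. Then $f'(0)=\|\nabla\Psi(z)\|_1\ge0$, so logconcavity gives $f(t)\le f(0)$ for $t\le0$. Apply (ii) with $\ell=\rho/2$ and $d=1+\lfloor\log_2(M/\Psi(z))\rfloor$. We obtain $f'(0)\le8d^2\Psi(z)/\rho$, as required. □

## B Approximating a Matrix with Few Small Eigenvalues

The construction below is randomized subspace iteration, as surveyed by Halko, Martinsson and Tropp [13].

**Lemma B.1** *Let $a,\nu,\alpha\in(0,1]$, and let $k\ge1$ be an integer. Let the symmetric $n\times n$ matrix $M$ satisfy $aI\preceq M\preceq I$ and have at most $k$ eigenvalues below $\nu$. From $O(k\nu^{-1}\log(n/(a\alpha)))$ products of $M$ with unit vectors, one can construct a matrix $\hat M$ such that, with probability at least $1-\alpha$,*

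$$M\preceq\hat M\preceq\frac{29}{\nu}M.$$

*It suffices to know the products to an accuracy inverse polynomial in $n/(a\alpha)$.*

*Proof.* We may assume $k\le n$. Let $\Omega$ be an $n\times k$ matrix of independent standard normal entries. Let $\Omega_1$ be its $k\times k$ component along orthonormal eigenvectors for the $k$ smallest eigenvalues of $M$. Put $\Gamma=2n^2/\alpha$.

The expected squared Frobenius norm of $\Omega$ is at most $n^2$. The reciprocal of the norm of each row of $\Omega_1^{-1}$ is distributed as the absolute value of a standard normal variable. So, except with probability at most $n^2/\Gamma^2+k^{3/2}/\Gamma\le\alpha$, we have $\|\Omega\|\le\Gamma$ and $\|\Omega_1^{-1}\|\le\Gamma$. Assume that these bounds hold.

Let $t=\lceil(2/\nu)\log(2\Gamma^2/\sqrt a)\rceil$. Compute a matrix $Y$ with

$$\|Y-(I-M)^t\Omega\|\le\tfrac12\sqrt a\,\Gamma^{-1}(1-\nu/2)^t.$$

This tolerance is inverse polynomial. Errors in the products accumulate only additively, because $\|I-M\|\le1$. Let $P$ be the orthogonal projection onto the range of $Y$.

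Write any vector as $x=x'+x''$, where $x'$ is its spectral component for the eigenvalues at most $\nu/2$. Choose $c\in\mathbb R^k$ so that $(I-M)^t\Omega c$ agrees with $x'$ along the $k$ lowest eigenvectors. Then $\|c\|\le\Gamma(1-\nu/2)^{-t}\|x'\|$, and

$$\|Yc-x'\|\le\left[\Gamma^2\left(\frac{1-\nu}{1-\nu/2}\right)^t+\frac{\sqrt a}{2}\right]\|x'\|\le\sqrt a\,\|x'\|.$$

Consequently,

$$\|(I-P)x\|^2\le2a\|x'\|^2+2\|x''\|^2\le\frac4\nu\,x^TMx.$$

Put $M'=2(PMP+I-P)$. Applying $(x+y)^TM(x+y)\le2x^TMx+2y^TMy$ twice, and using $M\preceq I$, we get

$$M\preceq M'\preceq4M+6(I-P)\preceq\frac{28}{\nu}M.$$

At most $k$ further products give a symmetric approximation of $M'$ within $a/2$ in operator norm. Adding $aI/2$ to it yields $\hat M$. □
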